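# THE RATE OF CONVERGENCE OF THE DIRICHLET-MULTINOMIAL PROCESS TO THE DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

Under a Dirichlet-multinomial prior, the distribution function of a population of $N$ points in $[0,1]^q$ converges in law to a Dirichlet process. For a fixed index measure, we study the least expected uniform distance at which the two can be coupled. It is at most of order $1/N$ if $q=1$, and at most of order $(\log\log N)^{q-1/2}/N$ if $q\ge2$. If the index measure has positive mass and a bounded density on some open cube, these orders cannot be improved. Thus the rate $1/N$, known for finitely many categories, extends to arbitrary real population variables but fails for bivariate ones. The same conclusions hold for the posterior distribution given a sample of fixed size.

*Key words and phrases.* Finite population, Dirichlet-multinomial process, Pólya urn, optimal coupling, discrepancy.

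## 1. Introduction.

Lo (1986) introduced the Dirichlet-multinomial process as a prior for a finite population with arbitrary variables. His Proposition 2.1 shows that the population distribution tends in law to a Dirichlet process $F$ as the population size $N$ grows. This justifies replacing the finite population posterior by the Dirichlet process posterior. The proof realizes the population as an iid sample from $F$, which leaves an error of order $N^{-1/2}$. The statement concerns only the two laws, so any other coupling may be used. We ask how small the error can be made in the uniform distance between distribution functions on $[0,1]^q$, the setting of Lo's large-sample theory.

For a fixed finite number of categories the answer is $1/N$. Goldstein and Reinert (2013) and Döbler (2015) obtained this rate for two categories, and Janson (2020) proved that it is the exact order for any fixed number. Arratia, Barbour and Tavaré (2006) found the order $(\log N)/N$ for the $\ell_1$ distance between ranked cycle frequencies and their Poisson–Dirichlet limit. In that problem the locations of the atoms play no part. Gan and Ross (2021) treat Dirichlet process approximation for smooth test functions.

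We show that the locations determine the answer. Put, for $N\ge16$,

$$L_N=1\quad(q=1),\qquad L_N=(\log\log N)^{q-1/2}\quad(q\ge2).$$

In Section 2 we construct, for every index measure, a coupling with expected error $O(L_N/N)$. The constant depends only on $q$ and the total mass. The measure $NF$ has about $\log N$ atoms of appreciable size, and their masses must be rounded to integers. The main step shows that the rounding may be adapted to the locations, and the exact Dirichlet-multinomial law then restored at bounded cost. In Section 3 we bound from below the error of any rounding at random locations. In Section 4 we deduce that $L_N/N$ is optimal under the density assumption in the abstract, and we treat the posterior distribution.

The exponent $q-1/2$ is that of Tusnády's problem on the discrepancy of boxes. We use the upper bound of Nikolov (2017). Matching lower bounds were proved by Wei (2026) for $q=2$, and by Wengiel (2026) and Lei (2026) in higher dimensions. Those of Wei and Lei hold for random points. These theorems concern weights $\pm1$, whereas a coupling may use arbitrary integers, so we prove a volume estimate instead. Its test function is a Riesz product, as in Halász (1981) and Temlyakov (1995). Estimates for random hyperbolic sums also appear in the solution of the small ball problem for the Brownian sheet by Bilyk, Neumayer and Ullrich (2026). We claim no priority for this ingredient (Lemma 3.1), but prove it in the form we need.

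## 2. The upper bound.

Let $\alpha$ be a finite measure on $R=[0,1]^q$ with $\theta=\alpha(R)>0$, and let $D(\alpha)$ be the law of the Dirichlet process with index measure $\alpha$. If $X_1,\dots,X_N$ are sampled from such a process, the marginal law of $\sum\delta_{X_i}$ is denoted by $DM(N;\alpha)$. For a signed measure $\mu$ put $\|\mu\|=\sup_x|\mu([0,x])|$, and let $\|\mu\|_{TV}$ be its total variation norm. By inclusion and exclusion, every box $B$, possibly open or degenerate, satisfies

$$|\mu(B)|\le2^q\|\mu\|.\tag{2.1}$$

**DEFINITION 2.1.** Let $\Delta_N(\alpha)$ be the infimum of $E\|N^{-1}M-F\|$ over all couplings of $M\sim DM(N;\alpha)$ and $F\sim D(\alpha)$.

In this section, constants denoted by $C$ or implied by $O(\cdot)$ depend only on $\theta$.

We first represent both laws by Poisson processes, following the idea of Arratia, Barbour and Tavaré (2006). Let $\xi_0,\xi_1,\dots$ be iid with law $\alpha/\theta$. For $z\in\mathbb R^k$ define the signed measure

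$$\mu(z)=\sum_{j=0}^k(z_{j+1}-z_j)\delta_{\xi_j},\qquad z_0=0,\quad z_{k+1}=N.$$

This map is affine, and $\|\mu(z)-\mu(z')\|_{TV}\le2|z-z'|_1$.

Put $\lambda_i=\log(1+\theta/i)$. Place $\nu_i$ points at site $i$, for $1\le i<N$, where the $\nu_i$ are independent Poisson variables with means $\lambda_i$. List the points as $Z_1\le\dots\le Z_K$, and set $Z_0=0$. Then $K$ is Poisson with mean $\theta\log N+O(1)$. Given $K$, let $U_1,\dots,U_K$ be iid uniform on $(-\frac12,\frac12)$ and independent of $Z$. All these variables are independent of the $\xi_j$.

**LEMMA 2.1.** *The measure $\mu(Z)$ has law $DM(N;\alpha)$. On an extension of the probability space there is $F\sim D(\alpha)$ with*

$$E\|NF-\mu(Z+U)\|_{TV}\le C.\tag{2.2}$$

PROOF. The sites are occupied independently, site $i$ with probability $\theta/(\theta+i)$. By the Feller coupling, the gaps between $0$, the occupied sites and $N$ are the block sizes of an Ewens partition of $N$ with parameter $\theta$ (Arratia, Barbour and Tavaré (2003)). Giving the blocks iid labels with law $\alpha/\theta$ produces $DM(N;\alpha)$ (Blackwell and MacQueen (1973)). Gaps of length zero contribute nothing, so the first assertion follows.

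The points $Y_j=Z_j+U_j+\frac12$ form a Poisson process on $[1,N)$ with intensity $\lambda_{\lfloor y\rfloor}$. Let $Y_j^*$ be their increasing rearrangement. Put $\beta=(\theta-1)/2$, and define $\varphi$ on $[1,N]$ by

$$\theta\log\frac{N+\beta}{\varphi(y)}=\int_y^N\lambda_{\lfloor t\rfloor}\,dt.$$

Taylor expansion gives $\lambda_{\lfloor t\rfloor}-\theta/(t+\beta)=O(t^{-2})$ and, by the choice of $\beta$,

$$\lambda_i-\int_i^{i+1}\frac{\theta\,dt}{t+\beta}=O(i^{-3}).$$

Hence $\varphi(y)=(y+\beta)\exp O(y^{-2})$, so that

$$|\varphi(y)-y-\beta|\le C/y.\tag{2.3}$$

The points $t_j=\varphi(Y_j^*)$ form a Poisson process with intensity $\theta\,dt/t$ on $[\varphi(1),N+\beta)$. Extend it independently to $(0,N+\beta)$ with the same intensity, and put $t_{K+1}=N+\beta$. Label the gap $(t_j,t_{j+1})$ by $\xi_j$ for $1\le j\le K$. Label the next gap below by $\xi_0$, and give the remaining gaps fresh iid labels.

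Read downward from $N+\beta$, the ratios of successive points are iid Beta$(\theta,1)$, and the labels are iid and independent of the points. By the stick-breaking construction (Sethuraman (1994)), the labelled gap lengths define a measure $(N+\beta)F$ with $F\sim D(\alpha)$. With $t_0=0$, this measure is within $2\varphi(1)\le C$ of $\sum_{j=0}^K(t_{j+1}-t_j)\delta_{\xi_j}$ in total variation.

The measure $\mu(Z+U)$ is given by the same sum with $(t_0,\dots,t_{K+1})$ replaced by

$$(\theta/2,\ Y_1+\beta,\ \dots,\ Y_K+\beta,\ N+\theta/2).$$

Therefore (2.3) gives

$$\|NF-\mu(Z+U)\|_{TV}\le C+C\sum_jY_j^{-1}+2\sum_j|Y_j^*-Y_j|.$$

The first sum has mean at most $\sum\lambda_i/i\le C$. A term of the second is at most 1, and it vanishes unless $Z_j$ shares its site with another point. So the second sum has mean at most $\sum\lambda_i^2\le C$. □

The next lemma shows that a symmetric integer perturbation changes the law of $Z$ very little, even if it moves every coordinate. Let $\pi_{jk}=P(Z_j-Z_{j-1}\le1\mid K=k)$.

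**LEMMA 2.2.** *Condition on $K=k$. Let $r\in\mathbb Z^k$ satisfy $|r_j|\le j$ for all $j$, and let $\zeta$ be a fair sign independent of $Z$. Then $Z+\zeta r$ can be coupled with a copy $Z'$ of $Z$ so that*

$$E|Z'-Z-\zeta r|_1\le\gamma_k:=\sum_{j=1}^kj^3\pi_{jk}.$$

*Unconditionally, $E\gamma_K\le C$.*

PROOF. The conditional probability function $p(z)$ of $Z$ is proportional to $\prod_j\lambda_{z_j}/\prod_i\nu_i(z)!$ on the ordered configurations, where $\nu_i(z)$ is the multiplicity of $i$. Extend $p$ by zero to $\mathbb Z^k$, and let $e_j$ be the $j$th unit vector.

Suppose $p(z)>0$ and $z_j-z_{j-1}\ge2$. Then $z-e_j$ is obtained by moving a point to an empty site of larger intensity, so $p(z-e_j)\ge p(z)$. Consequently

$$\sum_z|p(z)-p(z-e_j)|=2\sum_z\big(p(z)-p(z-e_j)\big)_+\le2\pi_{jk}.$$

Let $f$ be 1-Lipschitz on $(\mathbb Z^k,|\cdot|_1)$. Put $g(v)=Ef(Z+v)$ and $\nabla_ig(v)=g(v+e_i)-g(v)$. Then

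$$\nabla_j\nabla_ig(v)=\sum_z\big(p(z-e_j)-p(z)\big)\nabla_if(z+v).$$

Since the difference operators commute, $|\nabla_i\nabla_jg|\le2\pi_{\max(i,j),k}$.

A difference with step $r$ is a signed sum of translated unit differences, $|r_i|$ of them in direction $i$. Applying this twice gives

$$\left|\frac{g(r)+g(-r)}2-g(0)\right|\le\sum_{i,j}ij\,\pi_{\max(i,j),k}=\gamma_k.$$

Kantorovich duality for finitely supported laws now gives the coupling.

Finally, $E\gamma_K=E\sum_{j\le K}j^31\{Z_j-Z_{j-1}\le1\}$. Site 1 contributes at most $E\nu_1^4$. For $i\ge2$ put $V_i=\nu_{i-1}+\nu_i$. Site $i$ contributes at most

$$E\big[(\nu_1+\dots+\nu_{i-2}+V_i)^3\,V_i\,1\{V_i\ge2\}\big]\le Ci^{-2}\log^3(i+1),$$

by independence and because $V_i$ is Poisson with mean $O(1/i)$. These bounds are summable. □

Call $d(k)$ a *rounding bound* if the following holds. For any $k$ points $x_j\in R$, not necessarily distinct, and any real $w_j$, there are integers $m_j$ with

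$$|m_j-w_j|\le1,\qquad\Big\|\sum_j(m_j-w_j)\delta_{x_j}\Big\|\le d(k).\tag{2.4}$$

**THEOREM 2.1.** *For every $\alpha$ and every rounding bound $d$,*

$$N\Delta_N(\alpha)\le2Ed(K)+C.\tag{2.5}$$

*In particular, $\Delta_N(\alpha)\le C_{q,\theta}L_N/N$ for all $N\ge16$.*

PROOF. Write $U=\zeta U'$, where $U'$ is distributed as $U$ and $\zeta$ is an independent fair sign. Put $U_0'=0$. Apply (2.4) to the points $\xi_j$ and weights $w_j=U'_{j+1}-U'_j$, for $0\le j<K$, taking the first solution in lexicographic order.

Let $r_j=m_0+\dots+m_{j-1}$. Then $|r_j-U_j'|\le j$, and so the integer $r_j$ satisfies $|r_j|\le j$. Also

$$\mu(Z+\zeta r)-\mu(Z+U)=\zeta\sum_{j<K}(m_j-w_j)(\delta_{\xi_j}-\delta_{\xi_K}).$$

The norm of this measure is at most $2d(K)$, because (2.4) also bounds $|\sum(m_j-w_j)|$.

Given $(K,U',\xi)$, the vector $r$ is fixed, while $Z$ and $\zeta$ are as in Lemma 2.2. Construct $Z'$ conditionally by that lemma. Its conditional law depends only on $K$, so $(K,Z',\xi)$ has the law of $(K,Z,\xi)$. Hence $M=\mu(Z')\sim DM(N;\alpha)$. With $F$ from Lemma 2.1,

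$$E\|M-NF\|\le2E\gamma_K+2Ed(K)+C,$$

which proves (2.5).

If $q=1$, order the points and round the partial sums of the weights to the nearest integers. This gives $d(k)=\frac12$.

If $q\ge2$, Theorem 1 of Nikolov (2017) states that any set of at most $k$ points has signs for which $\|\sum\pm\delta_{x_j}\|\le C_q\log^{q-1/2}(k+2)$. Repeated points may first be cancelled in pairs. By Lovász, Spencer and Vesztergombi (1986), if such a bound holds for every subfamily, then any weights in $[0,1]$ can be rounded to $\{0,1\}$ within the same bound. Applying this to fractional parts gives $d(k)=C_q\log^{q-1/2}(k+2)$. Finally,

$$\log(K+2)\le\log\log N+\log\Big(1+\frac{K+2}{\log N}\Big)$$

and $EK\le C\log N$, so $Ed(K)\le C_{q,\theta}L_N$. □

## 3. Rounding at random locations.

Let $q\ge2$, and let $x_1,\dots,x_k$ be iid in $[0,1)^q$ with a density bounded by $b$. Constants in this section depend only on $q$ and $b$. For $v\in\mathbb R^k$ write $\|v\|_x=\|\sum v_i\delta_{x_i}\|$. We shall bound the volume of a ball in this norm.

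For an integrable $\psi$ on $[0,1)^q$, put $J\psi(x)=\int_{y\ge x}\psi(y)\,dy$. Then

$$\sum_iv_iJ\psi(x_i)=\int\psi(y)\sum_{x_i\le y}v_i\,dy\le\|v\|_x\int|\psi|.\tag{3.1}$$

We look for a random $\psi$ with small $L_1$ norm whose values $J\psi(x_i)$, suitably scaled, are close to independent normal variables.

A dyadic box has *shape* $s=(s_1,\dots,s_q)$ if its sides have lengths $2^{-s_1},\dots,2^{-s_q}$. Write $|s|=\sum s_t$. Inequalities and maxima of shapes are taken coordinatewise. Fix $\ell\ge1$, let $\mathcal S=\{s:|s|=\ell\}$, and put

$$S=|\mathcal S|=\binom{\ell+q-1}{q-1}\asymp\ell^{q-1}.$$

For $j\ge0$, let $\rho_j(y)$ be $1$ or $-1$ according as the $(j+1)$st binary digit of $y$ is $0$ or $1$. The Haar function of a box $B$ of shape $s$ is $h_B(y)=1_B(y)\prod_t\rho_{s_t}(y_t)$. With $\tau(y)=\operatorname{dist}(y,\mathbb Z)$,

$$Jh_B(y)=(-1)^q2^{-|s|}1_B(y)\prod_t\tau(2^{s_t}y_t).\tag{3.2}$$

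Let $f=\sum a_Bh_B$, summed over the dyadic boxes of volume $2^{-\ell}$. The $a_B$ are iid standard normal and independent of the $x_i$.

**LEMMA 3.1.** *Suppose $\varepsilon>0$ and $\varepsilon^2(\ell+1)^{q-2}\le\frac14$. There is a random function $\Psi$, determined by the $a_B$, such that for every $y$,*

$$E\int|\Psi|\le C,\qquad E\big(J\Psi(y)-\varepsilon Jf(y)\big)^2\le C\varepsilon^4S4^{-\ell}.$$

PROOF. Put $\bar a_B=a_B1\{|a_B|\le1/\varepsilon\}$. Let $f_s=\sum\bar a_Bh_B$, summed over the boxes of shape $s$. For $T\subset\mathcal S$ let $f_T=\prod_{s\in T}f_s$. Expand

$$\Phi=\prod_{s\in\mathcal S}(1+\varepsilon f_s)=1+\varepsilon\sum_sf_s+G,\qquad G=\sum_{|T|\ge2}\varepsilon^{|T|}f_T.$$

At each point the factors of $\Phi$ are independent, nonnegative and of mean 1. Hence $E\int|\Phi|=1$.

A Walsh function of one variable is a product of finitely many distinct $\rho_j$. Its *level* is the largest index used, or 0 for the empty product. Tensor products of these functions form an orthonormal basis of $L_2([0,1)^q)$. At most $2^{|u|+q}$ of them have level vector $u$, and each such function $\chi$ satisfies $|J\chi|\le2^{-|u|}$.

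Write $G=G_0+G_1$, where $G_0$ contains the Walsh terms with $|u|\le\ell$. We claim that

$$E\int G_0^2+4^\ell E(JG_1(y))^2\le C\varepsilon^4S.\tag{3.3}$$

The processes $f_T$ for distinct $T$ are uncorrelated. Let $\oplus$ denote digitwise addition modulo 2, and let $B_s$ be the box of shape $s$ at the origin. For almost all $y,y'$,

$$Ef_T(y)f_T(y')=\kappa_T(y\oplus y'),\qquad\kappa_T=\prod_{s\in T}(E\bar a_{B_s}^2)\,h_{B_s}.$$

The Walsh functions are characters for $\oplus$. So the Walsh coefficients of $f_T$ are uncorrelated, with variances $\int\kappa_T\chi$.

Let $w$ be the maximum of the shapes in $T$, and put $p=|w|-\ell$. The function $\kappa_T$ is bounded by 1, is supported in $B_w$, and depends only on the first $w_t+1$ digits of coordinate $t$. Hence the variances are at most $2^{-|w|}$, and they vanish unless $u\le w$. The contribution of $T$ to the left side of (3.3) is therefore at most

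$$\varepsilon^{2|T|}2^{-|w|}\sum_{u\le w}2^{|u|+q}\min(1,4^{\ell-|u|})
\le\varepsilon^{2|T|}2^{q-p}\sum_{j\ge0}(j+1)^{q-1}2^{-|j-p|},$$

where we grouped the terms by $j=|w|-|u|$. This is at most $C\varepsilon^{2|T|}2^{-p}(p+1)^{q-1}$.

Let $S_w$ be the number of $s\in\mathcal S$ with $s\le w$. For such $s$ we have $w_t-p\le s_t\le w_t$, and any $q-1$ coordinates determine the last. Thus

$$S_w\le(p+1)^{q-1},\qquad S_w\le(p+1)(\ell+1)^{q-2}.$$

The sum of $\varepsilon^{2|T|}$ over the sets $T$ with $|T|\ge2$ and maximum $w$ is at most

$$\varepsilon^4S_w^2\exp(\varepsilon^2S_w)\le\varepsilon^4(p+1)^{2q-2}e^{(p+1)/4}.$$

For each $p$ there are at most $(\ell+1)^{q-1}\le CS$ possible $w$. Since $e^{1/4}<2$, summation over $p$ proves (3.3).

Now take

$$\Psi=\Phi-1-G_0=\varepsilon\sum_sf_s+G_1.$$

If $q\ge3$, then $\varepsilon^4S\le(\ell+1)^{3-q}\le1$, so $E\int|G_0|\le C$. If $q=2$, distinct shapes differ in both coordinates, so each coordinate of $w$ is attained exactly once in $T$. Then $f_T$ contains only Walsh functions of level $w$, and $|w|>\ell$ when $|T|\ge2$. Hence $G_0=0$. In both cases $E\int|\Psi|\le C$.

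Finally,

$$J\Psi-\varepsilon Jf=JG_1-\varepsilon\sum_B(a_B-\bar a_B)Jh_B.$$

We have $E(a_B-\bar a_B)^2\le3\varepsilon^2$, and each point lies in $S$ of the boxes. By (3.2), the last term has second moment at most $3\varepsilon^4S4^{-\ell}$. Together with (3.3), this completes the proof. □

Put $\sigma^2=12^{-q}S4^{-\ell}$. Given the $x_i$, the vector $Y=(Jf(x_i)/\sigma)_{i\le k}$ is centered normal. Let $\Gamma$ be its covariance matrix, and let $\|\cdot\|_{HS}$ denote the Hilbert–Schmidt norm.

**LEMMA 3.2.** $E\|\Gamma-I\|_{HS}^2\le C\big(k/\ell+k^2/(S2^\ell)\big)$.

PROOF. By (3.2), $|\Gamma_{ij}|$ is at most $3^q/S$ times the number of $s\in\mathcal S$ for which $x_i$ and $x_j$ share a box of shape $s$. For fixed $s$, at most $(2p+1)^{q-1}$ shapes $s'\in\mathcal S$ have $|\max(s,s')|=\ell+p$. So, for $i\ne j$,

$$E\Gamma_{ij}^2\le9^qbS^{-2}\sum_{s,s'}2^{-|\max(s,s')|}\le C/(S2^\ell).$$

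Next, $\Gamma_{ii}=S^{-1}\sum_sg_s(x_i)$, where $g_s(y)=\prod_tg(2^{s_t}y_t)$ and $g=12\tau^2$. The function $g$ is Lipschitz, with period 1 and mean 1. Averaging over the periods of the faster factor gives

$$\int_0^1g(2^jy)g(2^{j'}y)\,dy=1+O(2^{-|j-j'|}).$$

Under Lebesgue measure, therefore, each $g_s$ has mean 1, and

$$|\operatorname{cov}(g_s,g_{s'})|\le C\sum_t2^{-|s_t-s'_t|}.$$

At most $(\ell+1)^{q-2}$ shapes have a given $t$th coordinate. Hence the variance of $S^{-1}\sum g_s$ is at most $C(\ell+1)^{q-2}/S\le C/\ell$. Since the density of $x_i$ is bounded by $b$, we get $E(\Gamma_{ii}-1)^2\le C/\ell$. □

**THEOREM 3.1.** *Let $\mathcal K=\{v\in\mathbb R^k:\|v\|_x\le(\log k)^{q-1/2}\}$. For all large $k$,*

$$E\log^+\operatorname{vol}(\mathcal K)\le Ck.$$

PROOF. Put $\mathcal K_t=\{v\in\mathcal K:|v|_2\le t\sqrt k\}$. The $x_i$ are almost surely distinct. By (2.1), $\mathcal K=\mathcal K_{t^*}$, where $t^*$ is the first power of 2 exceeding $2^q(\log k)^{q-1/2}$.

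For $t=2,4,\dots,t^*$, let

$$\omega_t=E\Big[\sup_{v\in\mathcal K_t}\langle v,\gamma\rangle\ \Big|\ x_1,\dots,x_k\Big],$$

where $\gamma$ is an independent standard normal vector in $\mathbb R^k$. To bound $\omega_t$, take the least $\ell$ with $S2^\ell\ge k\sqrt t$, and put

$$\varepsilon=\tfrac12t^{-1/4}(\ell+1)^{-(q-2)/2}.$$

Then $S2^\ell\le2qk\sqrt t$ and $\ell\asymp\log k$, uniformly in $t$. For fixed $x_i$, (3.1), Lemma 3.1 and the Cauchy–Schwarz inequality give

$$E\sup_{v\in\mathcal K_t}\langle v,Y\rangle\le\frac{C(\log k)^{q-1/2}}{\varepsilon\sigma}+Ctk\varepsilon\le Ckt^{3/4}.$$

In the last step we used $1/\sigma\le Ck\sqrt t\,S^{-3/2}$. The powers of $\log k$ cancel because

$$\Big(q-\frac12\Big)+\frac{q-2}2=\frac{3(q-1)}2.$$

The vector $Y$ is distributed as $\Gamma^{1/2}\gamma$, and $\|\Gamma^{1/2}-I\|_{HS}\le\|\Gamma-I\|_{HS}$. Thus $\omega_t\le Ckt^{3/4}+t\sqrt k\,\|\Gamma-I\|_{HS}$. By Lemma 3.2,

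$$E\omega_t^2\le Ck^2t^2\big(t^{-1/2}+1/\log k\big).\tag{3.4}$$

By Sudakov's inequality (Ledoux and Talagrand (1991), Theorem 3.18), $\mathcal K_t$ can be covered by at most $\exp(C\omega_t^2/a^2)$ Euclidean balls of radius $a$. Take $a=t\sqrt k/2$. The set $\mathcal K$ is symmetric and convex, so its intersection with such a ball has largest volume when the ball is centered at 0 (Anderson (1955)). Therefore

$$\log\operatorname{vol}(\mathcal K_t)\le\log\operatorname{vol}(\mathcal K_{t/2})+C\omega_t^2/(t^2k).$$

Since $\operatorname{vol}(\mathcal K_1)\le(2\pi e)^{k/2}$, it follows that

$$\log^+\operatorname{vol}(\mathcal K)\le Ck+C\sum_t\omega_t^2/(t^2k).$$

The sum has $O(\log\log k)$ terms, so (3.4) proves the theorem. □

**COROLLARY 3.1.** *Let $W\in\mathbb R^k$ be independent of the $x_i$ and uniformly distributed modulo $\mathbb Z^k$. For each $\eta>0$ there is $\delta=\delta(q,b,\eta)>0$ such that, for all large $k$,*

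$$P\Big\{\min_{m\in\mathbb Z^k}\|W-m\|_x\le\delta(\log k)^{q-1/2}\Big\}\le\eta.$$

PROOF. Given the $x_i$, the probability is at most $\operatorname{vol}(\delta\mathcal K)=\delta^k\operatorname{vol}(\mathcal K)$. By Markov's inequality, $\operatorname{vol}(\mathcal K)\le e^{2Ck/\eta}$ with probability at least $1-\eta/2$. Take $\delta=\frac12e^{-2C/\eta}$. □

## 4. The lower bound and the posterior distribution.

Say that $\alpha$ satisfies the *density condition* if there is an open cube $Q\subset R$ such that $\alpha(Q)>0$ and the restriction of $\alpha$ to $Q$ has a bounded Lebesgue density. Nothing is assumed outside $Q$.

**THEOREM 4.1.** *Suppose $\alpha$ satisfies the density condition. For every $\eta>0$ there is $c>0$ such that, for all large $N$ and every coupling of $M\sim DM(N;\alpha)$ with $F\sim D(\alpha)$,*

$$P\{\|N^{-1}M-F\|\ge cL_N/N\}\ge1-\eta.$$

*Consequently $\Delta_N(\alpha)\asymp L_N/N$ as $N\to\infty$.*

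PROOF. If $q=1$, choose $x$ with $0<\alpha([0,x])<\theta$. Then $F([0,x])$ has a density, so $NF([0,x])$ is asymptotically uniform modulo 1. The assertion follows because $M([0,x])$ is an integer.

Let $q\ge2$, and fix a coupling. Enlarge the space so that it also carries $(K,Z,U,\xi)$, having the joint law with $F$ constructed in Lemma 2.1. Put

$$I=\{0\le j<K:\xi_j\in Q\},\qquad k=|I|.$$

The variable $k$ is Poisson with mean of order $\log N$. So, with probability tending to 1, $k\ge\sqrt{\log N}$, and then

$$(\log k)^{q-1/2}\ge2^{-q}L_N.\tag{4.1}$$

Let $W_j$ be the $j$th coefficient in the sum defining $\mu(Z+U)$. Modulo integers, $(W_0,\dots,W_{K-1})$ equals $(U_1,U_2-U_1,\dots,U_K-U_{K-1})$. This is a unimodular image of $U$, so it is uniform modulo $\mathbb Z^K$. Given $K$ and $I$, the points $\xi_j$, $j\in I$, are iid with a bounded density on $Q$, and are independent of the $W_j$. After rescaling $Q$, Corollary 3.1 and (4.1) give $\delta>0$ such that

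$$P\Big\{\min_{m\in\mathbb Z^I}\Big\|\sum_{j\in I}(m_j-W_j)\delta_{\xi_j}\Big\|\le2^{-q}\delta L_N\Big\}\le\eta+o(1).\tag{4.2}$$

We must still allow for atoms of $M$ at other locations. Put $\nu=M-\mu(Z+U)$ and $A=2cL_N$. By (2.2), and since $L_N\to\infty$,

$$P\{\|M-NF\|<cL_N\}\le P\{\|\nu\|\le A\}+o(1).\tag{4.3}$$

Let $V$ be the total mass of those atoms of $M$ whose mass is at most $2^qA$. Each atom of a Dirichlet-multinomial measure is made up of Ewens blocks. By the Ewens sampling formula, the expected number of blocks of size $j\le N/2$ is

$$\frac\theta j\prod_{i=0}^{j-1}\frac{N-i}{N+\theta-1-i}\le\frac\theta j\cdot\frac N{N-j}\le\frac{2\theta}j.$$

Thus $EV\le2^{q+1}\theta A$ for large $N$. So $V\le2^{q+1}\theta A/\eta$ with probability at least $1-\eta$.

Put $Q'=Q\setminus\{\xi_K\}$ and $\Xi=\{\xi_j:j\in I\}$. Almost surely the $\xi_j$, $j\in I$, are distinct and lie in $Q'$. Therefore

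$$\sum_{j\in I}\big(M(\{\xi_j\})-W_j\big)\delta_{\xi_j}=\nu|_{Q'}-M|_{Q'\setminus\Xi}.\tag{4.4}$$

Suppose $\|\nu\|\le A$. By (2.1), $\|\nu|_{Q'}\|\le2^{q+1}A$. On $Q'\setminus\Xi$ we have $M=\nu$, so every atom of $M$ there has mass at most $2^qA$. The norm of (4.4) is therefore at most $2^{q+1}A+V$.

Choose $c$ so that $2^{q+2}c(1+\theta/\eta)\le2^{-q}\delta$. The masses $M(\{\xi_j\})$ are integers, so (4.2) and (4.3) give

$$P\{\|M-NF\|<cL_N\}\le2\eta+o(1),$$

uniformly over couplings. Replacing $\eta$ by $\eta/3$ proves the first assertion. The second follows from it and Theorem 2.1. □

**COROLLARY 4.1.** *Give a population of size $N$ the prior $DM(N;\alpha)$, and let $H_N$ be its empirical distribution. Fix a sample $X_1,\dots,X_n$, and put $\alpha_n=\alpha+\sum_{i\le n}\delta_{X_i}$. For $N\ge n+16$, the posterior law of $H_N$ can be coupled with $F\sim D(\alpha_n)$ so that*

$$E\|H_N-F\|\le C_{q,\theta,n}L_N/N.$$

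*If $\alpha$ satisfies the density condition, this order is optimal as $N\to\infty$.*

PROOF. By Theorem 2.1 of Lo (1986), the posterior law of $NH_N$ is that of $\sum_{i\le n}\delta_{X_i}+M'$, where $M'\sim DM(N-n;\alpha_n)$. The norms $N\|H_N-F\|$ and $\|M'-(N-n)F\|$ differ by at most $n$. The upper bound therefore follows from Theorem 2.1 above.

The measure $\alpha_n$ inherits the density condition on a smaller cube that avoids the sample. For $q\ge2$ the lower bound follows from Theorem 4.1, since $L_N\to\infty$. For $q=1$ the first paragraph of its proof applies to the integer-valued measure $NH_N$. □

**REMARK 4.1.** Some condition on $\alpha$ is necessary for the lower bound when $q\ge2$. If $\alpha$ is carried by the main diagonal of $R$, the problem is one-dimensional and $\Delta_N(\alpha)=O(1/N)$.

## 5. Concluding remarks.

The proof of (2.5) uses only that $\|\cdot\|$ is a measurable seminorm with $|\mu(R)|\le\|\mu\|\le\|\mu\|_{TV}$. Other discrepancy bounds therefore give other couplings. For total variation, $d(k)=k$ recovers the order $(\log N)/N$. For the supremum over half-spaces with $q\ge2$, the discrepancy bound $O(k^{1/2-1/(2q)})$ of Matoušek (1995) gives an expected error $O((\log N)^{1/2-1/(2q)}/N)$. We have not proved a lower bound for half-spaces. As in Lo's Proposition 2.1, the index measure and the sample size are fixed throughout, and the best dependence of the constants on $\theta$ and $n$ is not determined here.
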